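\documentclass[10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{mathrsfs}

\newenvironment{prf}{\noindent{\bf Proof:} \hspace*{1mm}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\Ccost}{\mathscr{C}_{\mathrm{cost}}}
\newcommand{\Ctime}{\mathscr{C}_{\mathrm{time}}}

\begin{document}

\title{One Short Proof for the Cost Critical and Time Critical Characterizations of Geometric Crowdsourcing Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A planner who crowdsources a task through referrals has to divide a reward along the chain that leads to the successful agent. Nath, Dayama, Garg, Narahari, and Zou studied the mechanisms that respect a budget, limit the gain from fake identities to a factor $1+\epsilon$, and pay each recruiter on the chain at least $\delta$ times the reward of her recruit. For $\delta\le\epsilon/(1+\epsilon)$, they showed that one geometric mechanism uniquely maximizes the winner's reward, and that another uniquely minimizes the cost when the winner is promised a fraction $\gamma\le1-\delta$ of the budget. We prove both characterizations, under the same hypotheses, by a single two-step argument that takes no limits and sums no series. We also show, by one accounting argument, that both mechanisms are collapse-proof. Finally, we show that the restrictions on the parameters are necessary.
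\end{abstract}

\section{Introduction}\label{sec:intro}
Referrals let a planner reach far more people than she knows. She offers a task to her acquaintances, they pass it on, and the search stops when someone succeeds. A well known example is the DARPA Red Balloon Challenge, whose winning team paid rewards that halved at each step from a finder back through the recruiters~\cite{Pickard}. Such schemes can be manipulated. One agent may pose as several (a \emph{sybil attack}), and several agents may pose as one (a \emph{collapse}).

Nath et al.~\cite{Nath} asked which scheme is best when a bounded gain from sybil attacks is tolerated. They considered two kinds of task.

\smallskip
\noindent{\bf Cost Critical Task.} The planner promises the winner a minimum prize and wants to spend as little as possible.

\noindent{\bf Time Critical Task.} The planner is ready to spend her whole budget and wants the winner's prize to be as large as possible.
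\smallskip

Their main result is that, in an explicit range of parameters, each problem has a unique solution and this solution is geometric \cite[Theorems 4 and 5]{Nath}. In this paper, we give a simpler proof of that result. It starts from the observation that the objective of each problem is a constraint of the other. In either problem, a rival to the geometric mechanism would have to pay the winner no less while spending no more, and so one argument disposes of all rivals.

\section{Prior Work}\label{sec:related}
The closest work falls into two groups. Statement numbers for \cite{Nath,ZT,ZZZ} refer to the arXiv versions.

\noindent{\bf Exact Properties:} Nath et al.\ \cite[Theorem 1]{Nath} showed that a mechanism which pays everyone on the winning chain cannot be both sybil-proof and collapse-proof. Zhang, Zhang, and Zhao \cite[Lemma 1]{ZZZ} and Zhang and Tang \cite[Theorem 1]{ZT} reduced the proof to one chain of inequalities. We recall it in Section~\ref{sec:approx} and do not improve on it. The paper \cite{ZZZ} also minimizes cost over a different class, whose members are exactly sybil-proof.

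\noindent{\bf Geometric Mechanisms:} The only earlier proofs of the two characterizations that we know are those of \cite{Nath}, where the two are treated separately. The cost critical proof invokes a lemma on admissible parameters, sums geometric series, and notes that each node is paid the least amount allowed. The time critical proof computes the gain from a sybil attack in closed form and bounds it by taking two limits. For uniqueness, it derives two upper bounds on the winner's reward and compares them through an estimate whose proof is omitted. Two further computations establish collapse-proofness.

Zhang and Tang \cite[Theorem 4]{ZT} treat geometric mechanisms with a variable prize as one family, as we do. By summing the series, they obtain conditions for exact sybil-proofness and for collapse-proofness.

\section{Contributions and Outline}\label{sec:contribution}
The characterizations, and the fact that the two mechanisms are collapse-proof, are due to \cite{Nath}. So is the idea of bounding each reward from below in terms of the winner's, which we keep. Our proofs differ in the following ways.

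\noindent{\bf (1) One Inequality for Feasibility:} In a geometric mechanism, the deepest of any group of consecutive nodes holds at least a $1-\delta$ share of the group's reward. This gives the sybil bound for both mechanisms and the budget bound for the cost critical one.

\noindent{\bf (2) One Comparison for Optimality:} Both directions of both characterizations follow from one comparison on a chain of fixed length. The comparison never uses the sybil constraint, so the two upper bounds of \cite{Nath} and the estimate relating them are not needed.

\noindent{\bf (3) Collapse-Proofness by Accounting:} We look at the nodes that stay out of a collapse. They do not lose and the total does not grow, so the coalition cannot gain. This reasoning is known for merging claims in division problems; see, for example, the proof of \cite[Corollary 4.2]{Schlegel}. Here it replaces both appendices of \cite{Nath}.

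\smallskip
Sections~\ref{sec:model} and~\ref{sec:approx} contain the definitions. Section~\ref{sec:main} proves the characterizations (Theorem~\ref{thm:main}) without appeal to any other result. It then shows that their hypotheses are necessary (Theorem~\ref{thm:range}), which settles the cost critical parameter range left open in \cite{Nath}. Collapse-proofness is proved in Appendix~A.

\section{The Model}\label{sec:model}
The model and all definitions are those of \cite{Nath}. Recruitment produces a tree, and the first agent to complete the task is the \emph{winner}. Only the agents on the path from the root to the winner, called the \emph{winning chain}, are paid. A \emph{reward mechanism} is a family of numbers $R(k,t)\ge0$, indexed by integers $1\le k\le t$. Here $R(k,t)$ is the payment to the node at depth $k$ when the winning chain has length $t$, so the winner receives $R(t,t)$. The planner has a budget $R_{\max}>0$.

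\subsection{Desirable Properties}
\begin{definition}[Downstream Sybil-Proofness, DSP]
A mechanism $R$ is DSP if no node profits from inserting $n$ fake nodes below itself:
\begin{equation}\label{eq:dsp}
\textstyle\sum_{i=0}^{n}R(k+i,t+n)\le R(k,t)\qquad\text{for all }k\le t,\ n\ge0.
\end{equation}
\end{definition}

\begin{definition}[Budget Balance, BB]
A mechanism $R$ is BB if its \emph{cost} $\sum_{k=1}^tR(k,t)$ is at most $R_{\max}$ for every $t$.
\end{definition}

\begin{definition}[Collapse-Proofness, CP]
A mechanism $R$ is CP if consecutive nodes never profit from posing as one:
\begin{equation}\label{eq:cp}
\textstyle R(k,t-p)\le\sum_{i=0}^{p}R(k+i,t)\qquad\text{for all }p\ge0,\ k+p\le t.
\end{equation}
\end{definition}

\section{Approximate Versions of Desirable Properties}\label{sec:approx}
Exact sybil-proofness is too much to ask. As in \cite{ZT,ZZZ}, DSP and CP together give
\[
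R(1,1)\ge R(1,2)+R(2,2)\ge R(1,3)+2R(2,3)+R(3,3)\ge R(1,1)+R(2,3),
\]
so the middle node of a chain of three is paid nothing. One therefore relaxes DSP and adds guarantees for the recruiters and the winner. From now on, $\epsilon>0$, $0<\delta<1$, and $0<\gamma\le1$.

\begin{definition}[$\epsilon$-DSP]
A mechanism $R$ is $\epsilon$-DSP if (\ref{eq:dsp}) holds with $(1+\epsilon)R(k,t)$ on the right-hand side.
\end{definition}

\begin{definition}[$\delta$-Strict Contribution Rationality, $\delta$-SCR]
A mechanism $R$ is $\delta$-SCR if $R(t,t)>0$ for all $t$, and $R(k,t)\ge\delta R(k+1,t)$ for all $k<t$.
\end{definition}

\begin{definition}[Winner's $\gamma$ Security, $\gamma$-SEC]
A mechanism $R$ is $\gamma$-SEC if $R(t,t)\ge\gamma R_{\max}$ for all $t$.
\end{definition}

\section{Cost Critical and Time Critical Tasks}\label{sec:main}
Let $\Ctime$ be the class of mechanisms that are $\epsilon$-DSP, $\delta$-SCR, and BB. Let $\Ccost$ consist of those that are also $\gamma$-SEC.

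\begin{definition}[MINCOST and MAXLEAF]
A member $R$ of a class $\mathscr{C}$ is MINCOST over $\mathscr{C}$ if, for every $t$, it minimizes $\sum_{k=1}^tR(k,t)$ over $\mathscr{C}$. It is MAXLEAF over $\mathscr{C}$ if, for every $t$, it maximizes $R(t,t)$ over $\mathscr{C}$.
\end{definition}

\begin{definition}[Geometric Mechanisms]
The geometric mechanism with \emph{prizes} $w_1,w_2,\ldots>0$ is $G(k,t)=\delta^{t-k}w_t$. Two choices have names:
\[
(\gamma,\delta)\text{-GEOM}:\ w_t=\gamma R_{\max},
\qquad
\delta\text{-GEOM}:\ w_t=\frac{R_{\max}}{1+\delta+\dots+\delta^{t-1}}.
\]
\end{definition}
The first always pays the winner exactly $\gamma R_{\max}$, and the second always costs exactly $R_{\max}$. Both are $\delta$-SCR, and in both $w_t$ is nonincreasing in $t$.

\subsection{Characterization Theorem for MINCOST and MAXLEAF}
\begin{theorem}[Theorems 4 and 5 of Nath et al.]\label{thm:main}
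Let $\delta\le\frac{\epsilon}{1+\epsilon}$, or equivalently $\frac1{1-\delta}\le1+\epsilon$.
\begin{enumerate}
\item[(a)] If also $\delta\le1-\gamma$, a mechanism is MINCOST over $\Ccost$ iff it is $(\gamma,\delta)$-GEOM.
\item[(b)] A mechanism is MAXLEAF over $\Ctime$ iff it is $\delta$-GEOM.
\end{enumerate}
\end{theorem}

\begin{prf}
In either part, let $G$ be the geometric mechanism named there.

\smallskip
\noindent\emph{Step 1: $G$ is in the class.} Suppose that $G$ pays some consecutive nodes $S$ in total, and pays the deepest of them $x$. Each of the others gets $\delta$ times the reward of the next, so
\[
S\le x+\delta S,\qquad\text{that is,}\qquad S\le\frac{x}{1-\delta}.
\]
For the nodes $k,\dots,k+n$ of a chain of length $t+n$, we have $x=\delta^{t-k}w_{t+n}\le G(k,t)$, which gives $\epsilon$-DSP. For a whole chain in (a), we have $x=\gamma R_{\max}\le(1-\delta)R_{\max}$, which gives BB. The other constraints hold by the definition of $G$.

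\smallskip
\noindent\emph{Step 2: $G$ has no rival.} Suppose that a member $R$ of the class does at least as well as $G$ at some length $t$. Then
\[
R(t,t)\ge G(t,t)\qquad\text{and}\qquad\sum_{k=1}^tR(k,t)\le\sum_{k=1}^tG(k,t).
\]
Indeed, in (a) the first inequality is $\gamma$-SEC and the second is the supposition, while in (b) the first is the supposition and the second is BB. By $\delta$-SCR and the first inequality, $R(k,t)\ge\delta^{t-k}R(t,t)\ge G(k,t)$ for every $k$. The second then forces $R(k,t)=G(k,t)$ for every $k$. So no member of the class beats $G$ at any length, and only $G$ matches it at all lengths.
\end{prf}

\noindent\textbf{Discussion:}
\begin{itemize}
\item Both mechanisms are also CP (Appendix~A). Since Step 2 applies to any subclass containing $G$, the theorem remains true if CP is added to the constraints.
\item Most of the saving over \cite{Nath} is in part (b), which now needs no work beyond that done for part (a). For part (a) alone, the original argument was already short. There the gain is that one inequality gives both $\epsilon$-DSP and BB, and that neither a preliminary lemma nor a separate converse is used.
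\end{itemize}

\subsection{Range of the Parameters}
Nath et al.\ left the cost critical problem with $\delta>\min\{1-\gamma,\frac{\epsilon}{1+\epsilon}\}$ for future work. We show that it has no feasible mechanism. The necessity of $\delta\le1-\gamma$ is \cite[Lemma 1]{Nath}, and the proof below recovers it along with the other bound.

\begin{theorem}\label{thm:range}
The class $\Ccost$ is nonempty iff $\delta\le\min\{1-\gamma,\frac{\epsilon}{1+\epsilon}\}$. The mechanism $\delta$-GEOM belongs to $\Ctime$ iff $\delta\le\frac{\epsilon}{1+\epsilon}$.
\end{theorem}

\begin{prf}
($\Leftarrow$) This is Step 1 above.

($\Rightarrow$) Let $R\in\Ctime$ satisfy $m:=\inf_tR(t,t)>0$. By $\delta$-SCR, $R(t+i,t+n)\ge\delta^{n-i}m$ for $0\le i\le n$. With BB and $\epsilon$-DSP, this gives
\[
(1+\delta+\dots+\delta^n)\,m\le\sum_{i=0}^nR(t+i,t+n)\le\min\{R_{\max},\,(1+\epsilon)R(t,t)\}.
\]
Letting $n\to\infty$ and then taking the infimum over $t$, we get
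\[
\frac{m}{1-\delta}\le\min\{R_{\max},\,(1+\epsilon)m\}.
\]
Hence $\delta\le1-m/R_{\max}$ and $\delta\le\frac{\epsilon}{1+\epsilon}$. Every member of $\Ccost$ has $m\ge\gamma R_{\max}>0$, and $\delta$-GEOM has $m=(1-\delta)R_{\max}>0$. Both claims follow.
\end{prf}

\section{Conclusions and Future Work}\label{sec:concl}
The two characterizations express one fact: under $\delta$-SCR, any division of rewards along a chain that pays the winner as much as a geometric division, at no greater cost, coincides with it. Fixing the prize gives the cost critical mechanism, and fixing the cost gives the time critical one. Theorems~\ref{thm:main} and~\ref{thm:range} together solve the cost critical problem for all $\epsilon>0$, $0<\delta<1$, and $0<\gamma\le1$. For time critical tasks with $\delta>\frac{\epsilon}{1+\epsilon}$, the proof of Theorem~\ref{thm:range} shows that no feasible mechanism keeps the winner's reward bounded away from zero. We have not described the optimal mechanisms in that range.

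\appendix
\renewcommand\thesection{Appendix \Alph{section}:}
\section{Proof that Both Geometric Mechanisms are Collapse-Proof}

\begin{proposition}
A geometric mechanism whose prize is nonincreasing in $t$ and whose cost is nondecreasing in $t$ is CP. In particular, $(\gamma,\delta)$-GEOM and $\delta$-GEOM are CP.
\end{proposition}

\begin{prf}
Let the nodes $k,\dots,k+p$ of a chain of length $t$ collapse into one. Consider a node outside this coalition, at distance $d$ from the end of the chain before the collapse and $d'$ after it. Since $d'\le d$, its new reward $\delta^{d'}w_{t-p}$ is at least its old reward $\delta^{d}w_t$. The total paid to all nodes does not increase, so neither does the coalition's part of it. This is (\ref{eq:cp}).

Finally, $(\gamma,\delta)$-GEOM has constant prize and increasing cost, and $\delta$-GEOM has decreasing prize and constant cost.
\end{prf}

\end{document}
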